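# THE WORST-CASE SIGNIFICANCE OF SMOOTHNESS SCORES ON GRAPHS

Claude

*Autonomous unpublished manuscript*

Whether binary labels vary smoothly over a graph can be judged by standardizing a Laplacian smoothness measure against random labels. Reading the resulting $z$-score from a normal table is usually justified by a central limit theorem, which can fail on graphs with hubs. We ask when this reading is safe with no assumption on the graph. The answer depends on the proportion $p$ of the rarer class. Over all weighted graphs, the largest P-value that a score of $-t$ can have is asymptotic to the normal P-value as $t\to\infty$ if and only if $p(1-p)\le 1/10$. This holds for both graph Laplacians, and for both resampled and permuted labels. For every $p<1/2$ we also find the exact worst-case exponent, together with explicit bounds valid for all graphs and all $t$.

*AMS subject classifications:* 60E15, 60F10, 62G10, 82B20.
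*Keywords and phrases:* graph Laplacian, smoothness measure, permutation test, tail inequality, Ising model.

## 1. Introduction

Classifiers on graphs rest on the belief that linked nodes tend to share a label. Xu [2010] suggested checking this belief by computing a Laplacian smoothness measure for the true labels and standardizing it against random labels. A large negative $z$-score is then evidence of smoothness. To turn the score into a P-value, that report proved central limit theorems under conditions on the degrees. It also showed that some condition is needed: one hub in a web spam graph splits the null distribution into two humps.

A test does not need the whole null distribution to be normal, however. It needs one tail to be no heavier than the normal tail. We therefore ask: *when can a negative score be read from the normal table, whatever the graph?* To our knowledge this question has not been considered.

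The answer is a threshold in the proportion $p$ of the rarer class,
$$p_*=\tfrac12\big(1-\sqrt{3/5}\big)=0.1127\ldots,\qquad p_*(1-p_*)=\tfrac1{10}.$$
If $p\le p_*$, the worst case of $\mathbb P(z\le -t)$ over all weighted graphs is $(1+o(1))\Phi(-t)$ as $t\to\infty$, and it never exceeds $e^{-t^2/2}$. If $p_*<p<1/2$, the worst case is $\exp\{-(1+o(1))t^2/(2\kappa)\}$ for an explicit $\kappa>1$.

Earlier approaches to such statistics are of three kinds. Limit theorems, such as those of Barbour and Chen [2005] and Bhattacharya et al. [2017], give normality only under conditions on the graph. Apollonio et al. [2023] calibrate homophily $z$-scores on arbitrary graphs by Cantelli's bound $1/(1+t^2)$. Hanson–Wright inequalities give exponential bounds in terms of matrix norms. Skórski [2026] obtains optimal parameters for centered variables whose sub-Gaussian constant equals their variance, which excludes unbalanced labels, and Zou et al. [2026] treat permutation statistics with large absolute constants in the exponent.

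The closest model for our result is the theorem of Pinelis [2012], conjectured by Efron, that the worst tail of a normalized *linear* form in fair signs is asymptotically normal. The closest result on extremal graphs is that of Sah et al. [2020], who bound ferromagnetic partition functions of unweighted graphs by those of cliques. The normalized Laplacian requires unequal weights, and our argument is different.

Section 2 fixes notation. Section 3 works out three graphs, which supply the lower bounds. Section 4 proves the matching upper bounds for resampled labels. The proofs for permuted labels are in the Appendix.

## 2. Background

Let $G$ be a graph on $n$ nodes with symmetric weights $w_{ij}\ge0$, $w_{ii}=0$, and degrees $d_i=\sum_jw_{ij}>0$. The unnormalized and normalized smoothness measures are
$$\Omega(y)=\sum_{i<j}w_{ij}(y_i-y_j)^2,\qquad \tilde\Omega(y)=\sum_{i<j}w_{ij}\Big(\frac{y_i}{\sqrt{d_i}}-\frac{y_j}{\sqrt{d_j}}\Big)^2 .$$
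Labels take the values $\pm1$. Neither measure changes when all signs are reversed, so we let $-1$ be the rarer label, with proportion $p\in(0,1/2]$. Put
$$\mu=1-2p,\qquad v=1-\mu^2=4p(1-p).$$
Then $p\le p_*$ is equivalent to $\mu^2\ge3/5$, and to $2\mu^2\ge3v$.

Under the *bootstrap* law $\mathbb P$, the $Y_i$ are independent with mean $\mu$. Under the *permutation* law $\mathbb P_\pi$, the vector $Y$ is uniform among those with exactly $np$ entries equal to $-1$. As in Xu [2010], the score is always standardized by bootstrap moments:
$$z(y)=\frac{\Omega(y)-\mathbb E\,\Omega(Y)}{\operatorname{sd}\Omega(Y)},\tag{1}$$
and likewise for $\tilde\Omega$. Our theorems hold for either choice of measure. The worst-case P-values of the score $-t$ are
$$B(p,t)=\sup_G\mathbb P(z\le-t),\qquad B_\pi(p,t)=\sup_G\mathbb P_\pi(z\le -t).\tag{2}$$
The suprema run over weighted graphs of all sizes. Whenever $\mathbb P_\pi$ appears, $p$ is rational and $np$ is an integer.

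The two measures can be treated together. A *coupling matrix* $J$ is a symmetric nonnegative matrix with zero diagonal. For such a matrix write
$$H(y)=H_J(y)=\sum_{i<j}J_{ij}y_iy_j,\qquad \phi_i=\sum_jJ_{ij}Y_j,\qquad r_i=\sum_jJ_{ij},\qquad \bar r=\frac1n\sum_ir_i .$$
Expanding in the variables $Y_i-\mu$ gives the bootstrap mean and variance
$$\mathbb EH=\tfrac12\mu^2n\bar r,\qquad \sigma^2(J)=v\mu^2\sum_ir_i^2+v^2\sum_{i<j}J_{ij}^2.\tag{3}$$
On binary labels each measure equals a constant minus $2H_A$. Here $A_{ij}=w_{ij}$ for $\Omega$, and $A_{ij}=w_{ij}/\sqrt{d_id_j}$ for $\tilde\Omega$. For $\theta>0$, the matrix $J=\theta A/\sigma(A)$ therefore satisfies
$$\sigma(J)=\theta,\qquad H-\mathbb EH=-\theta z.\tag{4}$$

## 3. Motivation: Three test graphs

On each of the following unweighted graphs, the two measures give the same score.

**The star.** Fix $p<1/2$ and let node 1 be the center. Under either law, $z-(\mu-Y_1)/\sqrt v\to0$ in probability. The limiting score takes the value $t=\sqrt{(1-p)/p}$ with probability $p=1/(1+t^2)$, which attains Cantelli's bound. At $p=0.075$, random labels score above $+3.5$ about 7.5% of the time. So *positive* scores cannot be read from the normal table without knowledge of the graph.

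**The perfect matching.** Under $\mathbb P$, the variable $\Omega/4$ is binomial, so $\mathbb P(z<-t)\to\Phi(-t)$.

This graph also shows why the standardization in (1) matters. Suppose that just two labels are $-1$ and that we standardize by permutation moments instead. The score then equals $-\sqrt{n-2}$ with probability $1/(n-1)$, which again attains Cantelli's bound.

**The complete graph.** Here $H_A=(n^2\bar Y^2-n)/2$. Fix $p<1/2$ and $m\in(\mu,1)$. By (3), the event $\bar Y\ge m$ forces $z\le-t_n$, where $t_n^2\sim n(m^2-\mu^2)^2/(4v\mu^2)$. By Cramér's theorem, this event has probability $e^{-nI(m)+o(n)}$, where
$$I(m)=\frac{1+m}2\log\frac{1+m}{1+\mu}+\frac{1-m}2\log\frac{1-m}{1-\mu}.$$
Comparing $t_n^2/2$ with $nI(m)$ leads to the constant
$$\kappa=\kappa(p)=\sup_{\mu<m\le1}\frac{(m^2-\mu^2)^2}{8v\mu^2I(m)} .\tag{5}$$
For $p=1/2$, the score converges in law to $(1-Z^2)/\sqrt2$ with $Z$ standard normal. Its lower tail is only exponential, and we set $\kappa(1/2)=\infty$.

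These lower bounds carry over to permutations. Given any graph, attach new leaves to one node by edges of weight $\eta$. As $\eta\to0$, the matrix $A$ of either measure tends to the original matrix padded with zeros. If the number of leaves then tends to infinity, the permuted labels on the original nodes become independent. Hence $B_\pi(p,t)\ge\mathbb P(z<-t)$ for every graph. Since $t_{n+1}/t_n\to1$, we obtain
$$B(p,t)\ge\Phi(-t),\qquad \liminf_{t\to\infty}t^{-2}\log B(p,t)\ge-\frac1{2\kappa},\tag{6}$$
and the same two bounds for $B_\pi$.

## 4. Tail bounds for smoothness measures

We now show that no graph does essentially worse than these examples. Unless stated otherwise, $p<1/2$ and $h=\operatorname{artanh}\mu>0$.

### 4.1. Preliminaries

The Ising law with coupling matrix $J$ and fields $h_i\ge0$ gives $y$ a probability proportional to $\exp\{H(y)+\sum_ih_iy_i\}$. We write $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ for its moments, and $m_i=\langle Y_i\rangle$. Tilting $\mathbb P$ by $e^H$ produces the Ising law with all fields equal to $h$. We quote three classical facts about these laws, and one form of Stein's method.

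**Theorem 4.1.**

(a) (Griffiths [1967]; Kelly and Sherman [1968]). *Let $Y_S=\prod_{i\in S}Y_i$. Then $\langle Y_S\rangle\ge0$ and $\operatorname{Cov}(Y_S,Y_{S'})\ge0$ for all $S,S'$. In particular, $\langle Y_S\rangle$ is nondecreasing in every coupling.*

(b) (Fortuin et al. [1971]). *Two coordinatewise nondecreasing functions have nonnegative covariance.*

(c) (Lee and Yang [1952]). *The polynomial $\sum_ye^{H(y)}\prod_{k:y_k=-1}q_k$ has no complex zero with all $|q_k|<1$.*

**Theorem 4.2** (Stein [1986]). *Let $X$ be integrable. Suppose that $|E\{g'(X)-Xg(X)\}|\le\eta$ whenever $|g|\le2$, $|g'|\le2$ and $g'$ is 2-Lipschitz. Then $|Ef(X)-Ef(Z)|\le\eta$ for every 1-Lipschitz $f$.*

### 4.2. Gaussian bounds for all unbalanced classes

The first step is a variance bound that does not depend on the couplings. Define
$$\chi=\begin{cases}v,&\mu^2\ge1/3,\\ (1+\mu^2)^2/(8\mu^2),&\mu^2<1/3.\end{cases}$$
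The idea of combining a zero-free region with the Schwarz–Pick lemma to control correlations appears in Chen et al. [2021]. Here we need the precise constant.

**Lemma 4.3.** *Suppose that $h_k=h$ for $k\in S$ and $h_k=0$ otherwise. Then for every coupling matrix and all real $b_k$,*
$$\operatorname{Var}\Big(\sum_{k\in S}b_kY_k\Big)\le\chi\sum_{k\in S}b_k^2 .$$

*Proof.* Fix $j\in S$ and set
$$P_\pm(q)=\sum_{y:\,y_j=\pm1}e^{H(y)}q^{\#\{k\in S\setminus\{j\}:\ y_k=-1\}} .$$
In Theorem 4.1(c), let $q_k\to1$ for $k\notin S$. The limiting polynomial is positive at the origin, so by Hurwitz's theorem $P_+(q)+q'P_-(q)\ne0$ for $|q|,|q'|<1$. Thus $R=P_-/P_+$ is holomorphic on the unit disc and $|R|\le1$. The Schwarz–Pick lemma gives $|R'|\le(1-|R|^2)/(1-|q|^2)$.

Take $q=e^{-2h}=(1-\mu)/(1+\mu)$ and $x=qR(q)\in(0,q]$. Then $m_j=(1-x)/(1+x)\ge\mu$, and
$$\sum_{k\in S}\operatorname{Cov}(Y_j,Y_k)=\frac{dm_j}{dh}=\frac{4(x+q^2R'(q))}{(1+x)^2}\le\frac{4(1-x)(x+q^2)}{(1+x)^2(1-q^2)}=\Big(\mu+\frac1\mu\Big)m_j-2m_j^2 .$$
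The last expression equals $v$ at $m_j=\mu$. Its maximum is $(1+\mu^2)^2/(8\mu^2)$, attained at $m_j=(1+\mu^2)/(4\mu)$, and this point is at most $\mu$ when $\mu^2\ge1/3$. So every row of the covariance matrix on $S$ sums to at most $\chi$. Its entries are nonnegative by Theorem 4.1(a), so its largest eigenvalue is at most $\chi$. ∎

In the next lemma, part (a) goes back to Thompson [1971], and the comparison used in (c) to Newman [1980].

**Lemma 4.4.** *Suppose that all fields equal $h$.*

(a) $m_i\le\tanh(h+\sum_jJ_{ij}m_j)$.

(b) $\sum_jJ_{ij}\operatorname{Cov}(Y_i,Y_j)\le v\chi\sum_jJ_{ij}^2$.

(c) *If flipping $y_j$ changes $F(y)$ by at most $2b_j$ for each $j$, then $\operatorname{Var}F\le\chi\sum_jb_j^2$.*

*Proof.* (a) Multiply the couplings at node $i$ by $s\in[0,1]$. By Theorem 4.1(a),
$$m_i'(s)=\sum_jJ_{ij}\{m_j(s)-m_i(s)\langle Y_iY_j\rangle_s\}\le(1-m_i(s)^2)\sum_jJ_{ij}m_j(1).$$
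Divide by $1-m_i(s)^2$ and integrate, using $m_i(0)=\tanh h$.

(b) Let a subscript $0$ denote the law with the field at $i$ removed, and let $u\ge0$ be the mean of $Y_i$ under that law. Then $m_i=(\mu+u)/(1+\mu u)$. The conditional law of $\phi_i$ given $Y_i$ is the same under both laws. Therefore
$$\operatorname{Cov}(Y_i,\phi_i)=\frac{1-m_i^2}{1-u^2}\operatorname{Cov}_0(Y_i,\phi_i)=\frac v{(1+\mu u)^2}\operatorname{Cov}_0(\tanh\phi_i,\phi_i).$$
Both $\tanh x$ and $x-\tanh x$ are increasing, so the last covariance lies in $[0,\operatorname{Var}_0\phi_i]$. Apply Lemma 4.3 with $S$ the set of nodes other than $i$.

(c) Put $L=\sum_jb_jY_j$. Both $L+F$ and $L-F$ are nondecreasing, so Theorem 4.1(b) gives $\operatorname{Var}F\le\operatorname{Var}L$. Apply Lemma 4.3. ∎

**Theorem 4.5.** *Let $0<p<1/2$. For every weighted graph and all $\theta,t>0$:*

(a) *$\mathbb Ee^{-\theta z}\le e^{\kappa\theta^2/2}$ and $\mathbb P(z\le-t)\le e^{-t^2/(2\kappa)}$.*

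(b) *$\mathbb P_\pi(z\le-t)\le29\,e^{-t^2/(2\kappa)}$. If $p\le p_*$, the factor $29$ can be replaced by $4.1$.*

*The constant $\kappa$ is optimal: both $t^{-2}\log B(p,t)$ and $t^{-2}\log B_\pi(p,t)$ tend to $-1/(2\kappa)$ as $t\to\infty$. Moreover $\kappa\ge1$, with equality if and only if $p\le p_*$.*

*Proof.* Part (b) is proved in Appendix A.2, and the last sentence is Lemma A.1(a). Optimality follows from (a), (b) and (6). It remains to prove (a).

For a coupling matrix $J$ and $\beta\in[0,1]$, let
$$\Lambda(\beta)=\log\mathbb Ee^{\beta(H-\mathbb EH)},\qquad \Psi(\beta)=\max_{x\in[0,1]^n}\Big\{\beta\big(H(x)-\mathbb EH\big)-\sum_iI(x_i)\Big\}.$$
Both vanish at $0$. Since $I'(x)=\operatorname{artanh}x-h$, a maximizer $x$ lies in $(0,1)^n$ and satisfies $x_i=\tanh(h+\beta(Jx)_i)$. The function $\Psi$ is convex and Lipschitz, with $\Psi'(\beta)=H(x)-\mathbb EH$ almost everywhere.

Let $m$ be the mean vector of the Ising law with couplings $\beta J$ and field $h$. We claim that $m_i\le x_i$ for all $i$. Otherwise $c=\max_im_i/x_i>1$. At an index attaining the maximum, Lemma 4.4(a) and the concavity of $\tanh$ give the contradiction
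$$m_i\le\tanh(h+c\beta(Jx)_i)<c\tanh(h+\beta(Jx)_i)=cx_i .$$
Applying Lemma 4.4(b) to $\beta J$, we get for almost every $\beta$
$$\Lambda'(\beta)=H(m)-\mathbb EH+\sum_{i<j}J_{ij}\operatorname{Cov}(Y_i,Y_j)\le\Psi'(\beta)+\beta v\chi\sum_{i<j}J_{ij}^2 .$$
Integrate over $\beta$, and use $x_ix_j\le(x_i^2+x_j^2)/2$ in $\Psi(1)$. This yields
$$\log\mathbb Ee^{H-\mathbb EH}\le\sum_i\psi(r_i)+\frac{v\chi}2\sum_{i<j}J_{ij}^2,\qquad \psi(r)=\max_{0\le m\le1}\Big\{\frac r2(m^2-\mu^2)-I(m)\Big\}.\tag{7}$$

The maximum in $\psi$ is attained at some $m\ge\mu$. There $I(m)\ge(m^2-\mu^2)^2/(8\kappa v\mu^2)$ by (5), and maximizing the resulting quadratic gives $\psi(r)\le\kappa v\mu^2r^2/2$. Lemma A.1(b) gives $\chi\le\kappa v$. By (3), the bound in (7) is therefore at most $\kappa\sigma^2(J)/2$. Now use (4), and Markov's inequality with $\theta=t/\kappa$. ∎

The web spam and Wikipedia labels in Xu [2010] have $p\approx0.075$. On any graph with this class proportion, a score of $-5$ has bootstrap P-value below $4\times10^{-6}$ and permutation P-value below $2\times10^{-5}$. Cantelli's bound at $t=5$ is $1/26$. Above the threshold, $\kappa$ is about $1.2$, $2.0$ and $6.0$ at $p=0.2$, $0.3$ and $0.4$.

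### 4.3. The normal table for rare classes

The bound $e^{-t^2/2}$ exceeds $\Phi(-t)$ by a factor of about $t\sqrt{2\pi}$. We now remove this factor. Let $p\le p_*$, so that $\chi=v$, and put $\gamma(r)=v\mu^2r^2/2-\psi(r)\ge0$. Then (7) reads
$$\log\mathbb Ee^{H-\mathbb EH}\le\tfrac12\sigma^2(J)-\sum_i\gamma(r_i).\tag{8}$$
If hubs carry much of the variance, the last sum makes the tail far smaller than normal. Otherwise we apply Stein's method under the tilted law.

For $\delta\ge0$, write $H^\delta=H-\delta\sum_i(Y_i-\mu)$. Positive $\delta$ is needed only for permutations.

**Lemma 4.6.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $p\le p_*$, $\sigma(J)=t\ge1$, $0<\epsilon\le\epsilon_0$ and $0\le\delta\le\epsilon$. Assume that*
$$v\sum_{i:\,r_i>\epsilon}r_i^2\le\epsilon^2t^2,\qquad vn\delta^2\le\epsilon^2t^2.\tag{9}$$
*Then, under the Ising law with couplings $J$ and field $h$, for every real $x$,*
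$$\big\langle e^{-(H^\delta-x)}\mathbf 1\{H^\delta\ge x\}\big\rangle\le\frac{1+C\sqrt\epsilon}{t\sqrt{2\pi}} .$$

*Proof.* All implied constants are absolute. Call $i$ *heavy* if $r_i>\epsilon$, and *light* otherwise. By (3), $t^2=\sum_i\sigma_i^2$, where
$$\sigma_i^2=v\mu^2r_i^2+\tfrac12v^2\sum_jJ_{ij}^2\in\big[\tfrac35vr_i^2,\ vr_i^2\big].$$
In particular $v\sum_ir_i^2\le\frac53t^2$.

Let $\tau_i=\tanh(h+\phi_i)$ be the conditional mean of $Y_i$ given the other labels, and let $a_i=(\mu r_i+\phi_i)/2$. Neither depends on $Y_i$, and $H-\mathbb EH=\sum_ia_i(Y_i-\mu)$. Define
$$T=H-\langle H\rangle,\qquad U=\sum_{i\text{ light}}a_i(Y_i-\tau_i),\qquad\Gamma=v\sum_{i\text{ light}}a_i\phi_i,\qquad s^2=\langle\Gamma\rangle .$$
Note that $\langle U\rangle=0$.

*Step 1: moments.* We have
$$H-\mathbb EH-U=\sum_{i\text{ light}}a_i(\tau_i-\mu)+\sum_{i\text{ heavy}}a_i(Y_i-\mu).$$
Each of $|a_i|$, $|\phi_i|$ and $|\tau_i-\mu|$ is at most $r_i$. Flipping $Y_j$ changes $a_i$ by $J_{ij}$, and changes $\phi_i$ and $\tau_i$ by at most $2J_{ij}$. It therefore changes the first sum, and also $\Gamma$, by at most $3\epsilon r_j$.

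The second sum changes by at most $4r_j$ if $j$ is heavy. If $j$ is light, it changes by at most $2\rho_j$, where $\rho_j=\sum_{i\text{ heavy}}J_{ij}\le\epsilon$. Also
$$\sum_{j\text{ light}}\rho_j^2\le\epsilon\sum_{i\text{ heavy}}r_i\le\sum_{i\text{ heavy}}r_i^2.$$
Lemma 4.4(c) and (9) now give
$$\langle(T-U)^2\rangle=O(\epsilon^2t^2),\qquad\operatorname{Var}\Gamma=O(\epsilon^2t^2).\tag{10}$$
The polynomial $\Gamma$ has nonnegative coefficients, so Theorem 4.1(a) gives $\langle\Gamma\rangle\ge\mathbb E\Gamma=\sum_{i\text{ light}}\sigma_i^2$. Hence
$$(1-\epsilon^2)t^2\le s^2\le\tfrac53t^2.\tag{11}$$

*Step 2: summation by parts.* Let $f$ be continuously differentiable. Conditioning on all labels but $Y_i$ and using the mean value theorem,
$$\langle Uf(H^\delta)\rangle=\sum_{i\text{ light}}\langle c_if'(\xi_i)\rangle,\qquad c_i=(1-\tau_i^2)a_i(\phi_i-\delta),\qquad|\xi_i-H^\delta|\le4\epsilon.\tag{12}$$
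For light $i$ we have $1-\tau_i^2=v(1+O(\epsilon))$, because $\log(1-\tanh^2)$ is 2-Lipschitz. By Cauchy–Schwarz and (9), $v\delta\sum_ir_i=O(\epsilon t^2)$. So for every labeling,
$$\sum_{i\text{ light}}|c_i|=O(t^2),\qquad\sum_{i\text{ light}}c_i=\Gamma+O(\epsilon t^2).\tag{13}$$
These statements also hold with $0$ in place of $\delta$.

*Step 3: normal approximation.* Let $g$ be as in Theorem 4.2. Apply (12) with $\delta=0$ and $f(H)=g(T/s)$. By (10), (11) and (13),
$$\langle Tg(T/s)\rangle=\langle Ug(T/s)\rangle+O(\epsilon t)=s\langle g'(T/s)\rangle+O(\epsilon t).$$
Theorem 4.2 thus applies to $T/s$ with $\eta=O(\epsilon)$. Use it for the positive part, and then use (10) again:
$$\langle U_+\rangle=(1+O(\epsilon))\,s/\sqrt{2\pi}.\tag{14}$$

*Step 4: the local bound.* Choose $f$ with $f(-\infty)=0$ and
$$f'(u)=\min\{e^{-(u-x)},\,e^{(u-x)/\sqrt\epsilon}\}.$$
Then $0\le f\le1+\sqrt\epsilon$ and $0<f'\le1$. Since $\log f'$ is $\epsilon^{-1/2}$-Lipschitz, $f'(\xi_i)=(1+O(\sqrt\epsilon))f'(H^\delta)$. By (10)–(13),
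$$(1+\sqrt\epsilon)\langle U_+\rangle\ge\langle Uf(H^\delta)\rangle=\big\langle f'(H^\delta)\{\Gamma+O(\sqrt\epsilon\,t^2)\}\big\rangle\ge(1-O(\sqrt\epsilon))\,s^2\langle f'(H^\delta)\rangle-O(\epsilon t).$$
With (11) and (14), this gives $\langle f'(H^\delta)\rangle\le(1+O(\sqrt\epsilon))/(t\sqrt{2\pi})$. Finally, $f'(u)\ge e^{-(u-x)}\mathbf 1\{u\ge x\}$. ∎

We can now answer the question of the Introduction.

**Theorem 4.7.**

(a) *There is an absolute constant $C$ such that, for all $p\le p_*$ and $t\ge1$,*
$$\Phi(-t)\le B(p,t)\le(1+Ct^{-1/6})\,\Phi(-t).$$

(b) *For each rational $p\le p_*$, $B_\pi(p,t)/\Phi(-t)\to1$ as $t\to\infty$.*

(c) *For $p_*<p\le1/2$, both $B(p,t)/\Phi(-t)$ and $B_\pi(p,t)/\Phi(-t)$ tend to infinity.*

*Proof.* The lower bounds and part (c) follow from (6), since $\kappa>1$ for $p>p_*$. The upper bound in (b) is proved in Appendix A.3.

For the upper bound in (a), we may assume that $t$ is large, by increasing $C$. Take $\theta=t$ in (4) and put $\epsilon=t^{-1/3}$. The event $z\le-t$ is then $H\ge x$, where $x=\mathbb EH+t^2$.

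Suppose that the first condition in (9) fails. By Lemma A.1(c),
$$\sum_i\gamma(r_i)\ge\frac{\epsilon^2v}{1280}\sum_{i:\,r_i>\epsilon}r_i^2\ge\frac{t^{2/3}}{1280}.$$
Then (8) and Markov's inequality give $\mathbb P(H\ge x)\le\exp(-t^2/2-t^{2/3}/1280)$. This is below $\Phi(-t)$ for large $t$.

If the condition holds, then (8) and Lemma 4.6 with $\delta=0$ give
$$\mathbb P(H\ge x)=\mathbb Ee^{H-x}\cdot\big\langle e^{-(H-x)}\mathbf 1\{H\ge x\}\big\rangle\le e^{-t^2/2}\,\frac{1+O(t^{-1/6})}{t\sqrt{2\pi}} .$$
The right side is $(1+O(t^{-1/6}))\Phi(-t)$. ∎

## 5. Conclusion

When the rarer class makes up at most $p_*\approx11.27\%$ of the nodes, a strongly negative smoothness score can be read from the normal table on any graph. Hubs may destroy the central limit theorem, but they cannot make the far lower tail heavier than normal. For $p_*<p<1/2$, the score must be divided by $\sqrt{\kappa(p)}$ to obtain a Gaussian bound on all graphs, and no smaller divisor works. The star shows that positive scores enjoy no such guarantee of normality, so a finding that random labels are smoother than the truth should be supported by actual permutations.

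Our results are for binary labels. We have not computed the constant in Theorem 4.7(a), so at moderate $t$ the explicit bounds of Theorem 4.5 are the ones to use. We do not know the best error rate in Theorem 4.7, or the exact worst-case exponent for positive scores.

## APPENDIX

### A.1. Supporting lemmas

**Lemma A.1.** *Let $0<p<1/2$.*

(a) *$1\le\kappa<\infty$, and $\kappa=1$ if and only if $p\le p_*$.*

(b) *$\chi\le\kappa v$ and $\kappa\mu^2\ge1/(8\log2)$.*

(c) *If $p\le p_*$, then $\gamma(r)\ge v\min(r^2,r^4)/1280$ for all $r\ge0$. If $p<p_*$, then also $\gamma(r)\ge c_p\min(r^2,r^3)$ for some $c_p>0$.*

*Proof.* (a) We have $I(\mu)=I'(\mu)=0$ and $I''(m)=1/(1-m^2)$. So the ratio in (5) extends continuously to $m=\mu$ with value $1$, which gives $1\le\kappa<\infty$. Put
$$D(m)=8v\mu^2I(m)-(m^2-\mu^2)^2,$$
and write $m^2=\mu^2+vs$ with $s\in[0,1]$. Then $D(\mu)=D'(\mu)=0$ and
$$D''(m)=\frac{8v\mu^2}{1-m^2}-12m^2+4\mu^2=4s\Big(\frac{2\mu^2}{1-s}-3v\Big).$$
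If $2\mu^2\ge3v$, then $D\ge0$ on $[\mu,1]$, so $\kappa=1$. Otherwise $D<0$ just to the right of $\mu$, so $\kappa>1$.

(b) Let $\ell(\mu)=\log\{2/(1+\mu)\}=I(1)$. Taking $m=1$ in (5) gives $\kappa\ge v/(8\mu^2\ell(\mu))$. By convexity, $\ell(\mu)\le(1-\mu)\log2\le v\log2$, which proves the second claim.

The first claim is immediate if $\mu^2\ge1/3$. For $\mu^2<1/3$, it suffices to show that
$$\ell(\mu)\le\Big(\frac{1-\mu^2}{1+\mu^2}\Big)^2 .$$
If $\mu\le1/4$, the right side is at least $(15/17)^2>\log2$. In general, the right side is convex in $\mu^2$, so it lies above its tangent $\frac58-\frac98\mu^2$ at $\mu^2=1/3$. The function $\frac58-\frac98\mu^2-\ell(\mu)$ is concave in $\mu$. It is positive at $\mu=1/4$, where $\ell<0.48$, and at $\mu=1/\sqrt3$, where $\ell<0.24$. It is therefore positive between these points.

(c) Put $\alpha=2\mu^2-3v\ge0$. Then $D''\ge4\alpha s+8\mu^2s^2$. Integrating twice, with $dm\ge v\,ds/2$, gives $D\ge v^2(\alpha s^3+\mu^2s^4)/6$. Completing the square,
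$$\gamma(r)=\min_{0\le s\le1}\frac{v^2(2\mu^2r-s)^2+D}{8v\mu^2}\ge\frac v8\min_{0\le s\le1}\Big\{(2\mu^2r-s)^2+\frac{\alpha s^3}6+\frac{s^4}{10}\Big\}.$$
The expression in braces is at least $0.49r^2$ if $s\le r/2$, and at least $\alpha r^3/48+r^4/160$ otherwise. Both claims follow. ∎

The next lemma compares the two null laws. It uses the coupling of Edwards and Sokal [1988] and the following inequality of Finner [1992]. If $f_1,\dots,f_n\ge0$ are functions of independent variables, and each variable enters at most two of them, then $E\prod_if_i\le\prod_i(Ef_i^2)^{1/2}$.

**Lemma A.2.** *For every coupling matrix, $\mathbb E_\pi e^H\le\sqrt\pi\,e^{\bar r}\,\mathbb Ee^H$.*

*Proof.* Let $N$ count the labels equal to $-1$, and let $\mathbb Q$ be $\mathbb P$ tilted by $e^H$. Then
$$\mathbb E_\pi e^H/\mathbb Ee^H=\mathbb Q(N=np)/\mathbb P(N=np).$$
The denominator on the right is at least $(8np(1-p))^{-1/2}=(2nv)^{-1/2}$; see MacWilliams and Sloane [1977], Chapter 10, Lemma 7.

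Draw $Y$ from $\mathbb Q$. Independently, mark each pair $ij$ with probability $1-e^{-2J_{ij}}$. Let $\omega$ be the set of marked pairs whose labels agree. Since $e^{H(y)}$ is proportional to $\prod_{i<j:\,y_i\ne y_j}e^{-2J_{ij}}$, the law of $Y$ given $\omega$ is $\mathbb P$ conditioned on agreement along $\omega$. Given $\omega$, the nodes it does not touch therefore have independent labels with mean $\mu$, independent of the remaining labels. These nodes include the $K$ nodes that lie in no marked pair.

For $|u|\le\pi$, put $\rho=|1-p+pe^{\mathrm iu}|$, so that $\rho^2=1-v\sin^2(u/2)$. Node $i$ lies in no marked pair with probability $e^{-2r_i}$. Finner's inequality, Jensen's inequality and $\sin^2(u/2)\ge u^2/\pi^2$ give
$$|\mathbb E_{\mathbb Q}e^{\mathrm iuN}|\le E\rho^K\le\prod_i\{1-e^{-2r_i}v\sin^2(u/2)\}^{1/2}\le\exp\Big(-\frac{nve^{-2\bar r}u^2}{2\pi^2}\Big).$$
By Fourier inversion, $\mathbb Q(N=np)\le e^{\bar r}\sqrt{\pi/(2nv)}$. ∎

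### A.2. Proof of Theorem 4.5(b)

Take $\theta=t/\kappa$ in (4), so that the event is $H-\mathbb EH\ge\kappa\theta^2$. We may assume that it is nonempty. The maximum of $H-\mathbb EH$ is $vn\bar r/2$, and (3) gives $\theta^2\ge v\mu^2n\bar r^2$. Hence $\bar r\le1/(2\kappa\mu^2)$. By Markov's inequality and Lemma A.2,
$$\mathbb P_\pi(z\le-t)\le\sqrt\pi\,e^{1/(2\kappa\mu^2)}\,e^{-t^2/\kappa}\,\mathbb Ee^{H-\mathbb EH}.\tag{15}$$
The last expectation is at most $e^{t^2/(2\kappa)}$ by part (a). The constant in front is at most $16\sqrt\pi<29$ by Lemma A.1(b). For $p\le p_*$, it is at most $\sqrt\pi e^{5/6}<4.1$. ∎

### A.3. Proof of Theorem 4.7(b)

Since $p_*$ is irrational, $p<p_*$. Implied constants may now depend on $p$. It suffices to prove the upper bound along any sequence of graphs and values $t\to\infty$ for which $\mathbb P_\pi(z\le-t)\ge\Phi(-t)$. Take $\theta=t$ in (4). By (3), $\sum_ir_i^2$ has exact order $t^2$.

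*Step 1: the graph is large.* From (15), (8) and Lemma A.1(c),
$$\sum_i\min(r_i^2,r_i^3)=O(\log t).\tag{16}$$
By Hölder's inequality, $t^2=O(\sum_{r_i\le1}r_i^2)=O(n^{1/3}\log^{2/3}t)$. So eventually $n\ge t^5$. Set $\delta=\mu\bar r$, and note that $\delta=O(t/\sqrt n)$.

*Step 2: passing to independent labels.* Let $\mathcal T$ be the event that
$$t^2\le H-\mathbb EH\le2t^2\quad\text{and}\quad\Big|\sum_ir_i(Y_i-\mu)\Big|\le t^{9/4}.$$
Permuted labels are negatively associated (Joag-Dev and Proschan [1983]), so $\mathbb E_\pi e^{\lambda\sum r_iY_i}\le\mathbb Ee^{\lambda\sum r_iY_i}$ for all real $\lambda$. By Hoeffding's bound, the second condition fails with probability $O(e^{-ct^{5/2}})$ for some $c>0$. Together with Theorem 4.5(b) at $2t$, this gives
$$\mathbb P_\pi(z\le-t)\le\mathbb P_\pi(\mathcal T)+o(\Phi(-t)).$$
On $\mathcal T$ we have
$$\sum_{i:\,Y_i=\pm1}\phi_i=\frac12\sum_ir_iY_i\pm H=\frac{n(1\pm\mu)}2\,\delta+O(t^{9/4}).$$
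So within either class, the numbers $\phi_i-\delta$ have mean $O(t^{9/4}/n)$. Their mean square is $O(t^2/n)$.

We use the coupling of Hájek [1960]. Draw $Y$ from $\mathbb P_\pi$, and independently draw $N\sim\operatorname{Bin}(n,p)$. Flip a uniformly chosen set $F$ of $|N-np|$ labels within one class, so that the result $Y'$ has $N$ labels equal to $-1$. Then $Y'$ has law $\mathbb P$. Since $H^\delta(Y)=H(Y)$,
$$H^\delta(Y')-H(Y)=-2\sum_{i\in F}Y_i(\phi_i-\delta)+4\sum_{\substack{i<j\\ i,j\in F}}J_{ij}\ge-2\Big|\sum_{i\in F}(\phi_i-\delta)\Big| .$$
A sample of size $k$ drawn without replacement has a sum whose second moment is at most $k^2(\text{mean})^2+k(\text{mean square})$. Also $E|F|^2\le n$. Given $Y\in\mathcal T$, the last sum therefore has second moment
$$O(t^{9/2}/n+t^2/\sqrt n)=O(t^{-1/2}).$$
Put $x=\mathbb EH+t^2-t^{-1/8}$. Chebyshev's inequality gives
$$\mathbb P_\pi(z\le-t)\le(1+o(1))\,\mathbb P(H^\delta\ge x)+o(\Phi(-t)).\tag{17}$$

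*Step 3: tilting.* Let primes refer to independent labels with mean
$$\mu'=\tanh(h-\delta)=\mu-v\delta+O(\delta^2).$$
Eventually $p'<p_*$. By (3), the standard deviation of $H$ under this law is $t'=t(1+O(\delta))$, and $\mathbb E'H-\mathbb EH=-vn\delta^2(1+O(\delta))$. Applying (8) at $p'$,
$$\begin{aligned}\log\mathbb Ee^{H^\delta-\mathbb EH}&=\log\mathbb Ee^{-\delta\sum_i(Y_i-\mu)}+(\mathbb E'H-\mathbb EH)+\log\mathbb E'e^{H-\mathbb E'H}\\&\le\tfrac12t^2-\big(\tfrac12+O(\delta)\big)vn\delta^2+O(t^2\delta)\\&\le\tfrac12t^2-\tfrac14vn\delta^2+O(t^4/n).\end{aligned}$$
The last error term is $o(1)$. If $vn\delta^2\ge t$, Markov's inequality gives $\mathbb P(H^\delta\ge x)=o(\Phi(-t))$.

Otherwise we apply Lemma 4.6 with $p'$, $t'$ and $\epsilon=t^{-1/3}$. Its hypotheses eventually hold. Indeed $\delta=O(t^{-3/2})$ and $\epsilon^2t'^2\sim t^{4/3}$, while $v'n\delta^2=O(t)$ and, by (16), $\sum_{r_i>\epsilon}r_i^2=O(t^{1/3}\log t)$.

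Tilting $\mathbb P$ by $e^{H^\delta}$ gives the Ising law with field $h-\delta$. Centering $H^\delta$ at $\mu$ rather than $\mu'$ only shifts $x$, which is arbitrary in the lemma. Hence
$$\mathbb P(H^\delta\ge x)\le\mathbb Ee^{H^\delta-x}\cdot\frac{1+o(1)}{t\sqrt{2\pi}}\le(1+o(1))\,\Phi(-t).$$
Substituting in (17) completes the proof. ∎
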